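\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sbb}{\mathbb{S}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{\bf Short Proofs for the Distributional Determinantal Point Process
and Its Mixture Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the three theorems of Nguyen, Ni,
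Juarez-Colunga and M\"uller on the distributional determinantal point process
(dDPP): well-definedness, concentration of plug-in kernels, and posterior
consistency. For consistency, we compare each vector of mixture weights with
the midpoint between it and a nearest risk minimizer. The inequality
$x\ge 1+\log x$ then bounds the expected posterior density at that vector. No
law of large numbers, covering or test is needed. The argument gives a
finite-sample bound, and it requires a first moment of the loss in place of an
exponential moment. For well-definedness, the arithmetic--geometric mean
inequality replaces Mercer's theorem and removes the compactness assumption.
For concentration, an averaged form of Hoeffding's inequality replaces the
Dvoretzky--Kiefer--Wolfowitz inequality, McDiarmid's inequality and a union
bound, and removes a logarithmic factor.
\end{abstract}

\section{Introduction}

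We simplify the theory of the distributional determinantal point process (dDPP)
of \citet{nguyen2026}. The dDPP is an L-ensemble on a space of probability
distributions, built from the sliced Wasserstein (SW) kernel
\citep{kolouri2016}. It serves as a repulsive prior in a generalized Bayesian
mixture model \citep{bissiri2016} for distribution-valued data.
\citet{nguyen2026} prove that (i) the process is well defined, (ii) its kernels
can be estimated from samples, and (iii) the mixture posterior is consistent.
They do not single out one of these as the main theorem, so we prove all three,
with the same numbering. Each of our statements implies the original one. Our
principal contribution is the proof of (iii).

Consistency of a misspecified posterior is usually proved in one of two ways.
The first controls the empirical risk uniformly in the parameter, in the
tradition of \citet{wald1949} and \citet{berk1966}; see \citet{miller2021} for
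generalized posteriors. \citet{nguyen2026} take this route. They derive a random
Lipschitz bound, obtain a uniform strong law from a finite net, and then bound
the numerator and the denominator of the posterior. The second way covers the
alternative by convex sets and treats each set by a test \citep{kleijn2006}, or
by a minimax argument and an induction on the sample size
\citep{ramamoorthi2015}. In both cases most of the work lies in handling many
parameter values on one event.

Our proof handles one parameter value at a time. It combines two known ideas.
First, in a mixture with fixed components, the marginal likelihood is within a
polynomial factor of the maximum likelihood for every data set. This is the
universal portfolio bound of \citet{cover1991} and \citet{cover1996}, which we
reprove by the simplex-shrinking argument of \citet{blum1999}. Second, in a
convex model the likelihood ratio against a midpoint is bounded. This device
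comes from maximum likelihood theory
\citep{pfanzagl1988,vandegeer1993,patilea2001}, where it is used together with
uniform convergence arguments. The first idea lets us put the likelihood at the
midpoint in the denominator of Bayes' formula, after which a single expectation
finishes the proof.

The closest earlier arguments that we know are those of \citet{walker2001} and
\citet{wong2015}. The former also integrate a pointwise expectation against the
prior, using square roots of likelihood ratios and a condition on the maximum
likelihood. The latter reads Cover's wealth distribution as a posterior and
proves its concentration through a uniform strong law. We have not seen the
midpoint combined with Cover's bound before.

For (i), \citet{nguyen2026} use compactness, Mercer's theorem and the product
formula for the determinant of a trace-class operator. We only use that a
positive semidefinite matrix with unit diagonal has determinant at most one. The
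form of the correlation functions is classical \citep{macchi1975}, and they
quote it from \citet{shirai2003}. We include a proof, which follows the
expansion of \citet{fredholm1903} as developed by \citet{feinberg2004}. The
tools in this part are all standard. For (ii), we keep the reduction to
distribution functions and the resolvent identity of \citet{nguyen2026}, but we
never take a supremum. We integrate a pointwise binomial bound instead, as is
customary for one-dimensional Wasserstein distances \citep{bobkov2019}.

Section~\ref{sec:sw} recalls the SW kernel. Section~\ref{sec:ddpp} states the
results on the process and its plug-in kernels, and Section~\ref{sec:mix} states
posterior consistency. Section~\ref{sec:conc} closes with a short discussion.
Complete proofs follow in the Supplementary Materials. They use no result of
\citet{nguyen2026}. Apart from textbook linear algebra and probability, the only
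result used without proof is Hoeffding's inequality for a binomial proportion.

We use the following notation. The set $\PP_2(\RR^d)$ consists of the
probability measures on $\RR^d$ with finite second moment. For $v$ in the unit
sphere $\Sbb^{d-1}$, the distribution function of $v^\top X$ with $X\sim\mu$ is
$F_{\mu,v}$, and its quantile function is $F_{\mu,v}^{-1}$. We put
$[Q]=\{1,\dots,Q\}$ and write $\Delta$ for the simplex of probability vectors in
$\RR^Q$. The spectral and Frobenius norms of a matrix are $\|\cdot\|_2$ and
$\|\cdot\|_F$. If $z$ is a tuple, $z_{-r}$ is $z$ with its $r$th entry removed.

\section{The Sliced Wasserstein Kernel}
\label{sec:sw}

Give $\Sbb^{d-1}\times(0,1)$ its uniform probability measure. For
$\mu\in\PP_2(\RR^d)$, the function $\Psi[\mu](v,t)=F_{\mu,v}^{-1}(t)$ is square
integrable. The SW distance, in its quantile form, and the SW kernel with scale
$\gamma>0$ are
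\begin{align}
\label{eq:kernel}
\SW_2(\mu,\nu)=\|\Psi[\mu]-\Psi[\nu]\|_{\mathbb{L}_2},
\qquad
L(\mu,\nu)=\exp\{-\gamma\,\SW_2^2(\mu,\nu)\}.
\end{align}
The map $\Psi$ is injective. Indeed, if $\Psi[\mu]=\Psi[\nu]$, the projections
of $\mu$ and $\nu$ agree in almost every direction. Their characteristic
functions then agree on a dense set, and hence everywhere. Thus $\SW_2$ is a
separable metric, and the continuous kernel $L$ is measurable for the product of
the Borel $\sigma$-algebras.

\section{The Distributional Determinantal Point Process}
\label{sec:ddpp}

\subsection{Well-Definedness without Compactness}

Let $P_0$ be a Borel probability measure on a set $\Theta\subset\PP_2(\RR^d)$.
For $x,y\in\Theta^k$ we abbreviate $L[x;y]=\det(L(x_i,y_j))_{i,j=1}^k$, with the
value $1$ when $k=0$.

\begin{definition}[dDPP; \citealp{nguyen2026}]
The dDPP is the point process $\Phi$ on $\Theta$ with J\'anossy densities
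\begin{align}
\label{eq:janossy}
j_k(x)=\frac{L[x;x]}{Z},
\qquad
Z=\sum_{n\ge0}\frac1{n!}\int_{\Theta^n}L[z;z]\dd P_0^{\otimes n}(z),
\end{align}
relative to $P_0^{\otimes k}$, $k\ge0$.
\end{definition}

The correlation functions of such a process are
\[
\rho_k(x)=\sum_{n\ge0}\frac1{n!}\int_{\Theta^n}j_{k+n}(x,z)\dd P_0^{\otimes n}(z).
\]
It is determinantal with correlation kernel $K$ if
$\rho_k(x)=\det(K(x_i,x_j))_{i,j=1}^k$ for all $k$. For a bounded measurable
kernel $M$ we write $(T_Mf)(\nu)=\int M(\nu,u)f(u)\dd P_0(u)$.

\begin{theorem}[Well-definedness]
\label{thm:well}
For every $\Theta$, $P_0$ and $\gamma>0$, the following hold.
\begin{enumerate}
\item[(i)] The matrix $(L(\nu_i,\nu_j))_{i,j=1}^k$ is positive definite for
distinct $\nu_1,\dots,\nu_k\in\PP_2(\RR^d)$. Moreover $1\le Z\le e$, and
\eqref{eq:janossy} defines a finite point process without repeated points.
\item[(ii)] This process is determinantal. It has a bounded symmetric
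correlation kernel $K$ with $T_K=T_L(I+T_L)^{-1}$.
\end{enumerate}
\end{theorem}

Section~\ref{pf:well} contains the proof. The original theorem is the case of
compact $\Theta$. Part (i) takes the place of the original proof, and part (ii)
takes the place of the citation that accompanies it. The series $Z$ is
Fredholm's series for $\det(I+T_L)$, and we bound it term by term.

\subsection{Plug-in Estimation}

We now take finitely many atoms, each observed through a sample.

\begin{theorem}[Concentration]
\label{thm:conc}
Let $\nu_1,\dots,\nu_Q$ be distinct probability measures supported in the ball
of radius $R$ about the origin. Let $\hat\nu_i$ be the empirical measure of $m$
i.i.d.\ draws from $\nu_i$. Put
\[
\bL=(L(\nu_i,\nu_j))_{i,j},\quad
\hat\bL=(L(\hat\nu_i,\hat\nu_j))_{i,j},\quad
\bK=\bL(I+\bL)^{-1},\quad
\hat\bK=\hat\bL(I+\hat\bL)^{-1}.
\]
Then $\kappa:=(1+\lambda_{\min}(\bL))^{-1}<1$. For each $\delta\in(0,1)$ there
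is an event of probability at least $1-\delta$ on which
\[
\|\hat\bL-\bL\|_2\le b_m
\quad\text{and}\quad
\|\hat\bK-\bK\|_2\le\kappa\,b_m,
\qquad\text{where }
b_m=16\gamma R^2Q\sqrt{\frac{\log(3/\delta)}{m}}.
\]
\end{theorem}

We prove this in Section~\ref{pf:conc}. The original bound has the larger
quantity $\pi+\log(2Q^2/\delta)$ in place of $\log(3/\delta)$. It also assumes
that the samples for different atoms are independent, which we do not need.

\begin{corollary}
\label{cor:det}
On the event of Theorem~\ref{thm:conc}, the principal submatrices indexed by any
$S\subset[Q]$ of size $k$ satisfy
\[
|\det\hat\bL_S-\det\bL_S|\le k\,b_m,
\qquad
|\det\hat\bK_S-\det\bK_S|\le k\,\kappa\,b_m .
\]
\end{corollary}

See Section~\ref{pf:det} for the proof. The corresponding bounds of
\citet{nguyen2026} carry the additional factors $(3k)^{k-1}$ and $3^{k-1}$.

\begin{remark}[Normalization]
We have kept the matrix $\bK$ of the original statement, which is the
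correlation kernel for counting measure on the atoms. Under the uniform
probability measure, $T_L$ has matrix $\bL/Q$. The same proof covers that case
after dividing $\bL$, $\hat\bL$ and $b_m$ by $Q$.
\end{remark}

\section{Consistency for Distribution-Valued Data}
\label{sec:mix}

Let $P_0$ be uniform on a set $\Theta=\{\nu_1,\dots,\nu_Q\}$ of $Q$ distinct
distributions. The prior $\Pi$ on $\Delta$ is generated as follows. Draw $\Phi$
from the dDPP, give its points independent $\mathrm{Gamma}(a,1)$ marks, and
normalize the marks to obtain weights $\pi$. Atoms outside $\Phi$ get weight
zero. We condition on $\Phi\ne\emptyset$ so that $\pi$ is defined. Any other
convention for the empty configuration leaves the proof unchanged.

For $w>0$ and data $F_1,\dots,F_N\in\PP_2(\RR^d)$, the generalized likelihood
and the posterior are
\begin{gather*}
\ell(F\mid\pi)=\sum_{q=1}^Q\pi_q\exp\{-w\,\SW_2^2(F,\nu_q)\},
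\qquad
\ell_N(\pi)=\prod_{i=1}^N\ell(F_i\mid\pi),\\
\Pi_N(A)=\int_A\frac{\ell_N(\pi)}{Z_N}\dd\Pi(\pi),
\qquad
Z_N=\int_\Delta\ell_N(\pi)\dd\Pi(\pi).
\end{gather*}
Suppose that $F_1,F_2,\dots$ are i.i.d.\ with law $G_0$. Define the risk
$\Risk(\pi)=\EE_{F\sim G_0}[-\log\ell(F\mid\pi)]$. Let $\MM^*$ be its set of
minimizers in $\Delta$, and let $\tilde d(\pi,\MM^*)$ be the distance from $\pi$
to $\MM^*$ in the norm $\|\cdot\|_1$.

\begin{theorem}[Posterior Consistency]
\label{thm:cons}
Assume that $\EE_{F\sim G_0}[\SW_2^2(F,\nu_q)]<\infty$ for every $q\in[Q]$. Then
$\MM^*$ is nonempty and compact. For every $\varepsilon>0$ there is $\eta>0$
such that
\begin{align}
\label{eq:finite}
\EE\,\Pi_N\bigl(\tilde d(\pi,\MM^*)>\varepsilon\bigr)
\le C\,(N+1)^{(a+1)Q}\,e^{-N\eta}
\qquad\text{for all }N\ge1,
\end{align}
where $C$ depends only on $\Theta$, $\gamma$ and $a$. In particular,
$\Pi_N(\tilde d(\pi,\MM^*)>\varepsilon)\to0$ almost surely.
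\end{theorem}

Section~\ref{pf:cons} gives the proof. It shows that $\eta$ can be taken to be
the smallest excess risk at distance at least $\varepsilon/2$ from $\MM^*$. The
minimizer need not be unique and may lie on the boundary of $\Delta$. The
original theorem assumes $\EE\exp\{w\sum_q\SW_2^2(F,\nu_q)\}<\infty$, which
implies our condition because $x\le e^x$. That exponential moment served to
integrate a Lipschitz constant of the log likelihood, and no such constant
appears here.

\section{Conclusion}
\label{sec:conc}

The three theorems on the dDPP follow from pointwise inequalities that are then
integrated: one for a determinant, one for a binomial proportion, and one for a
likelihood ratio. Spectral theory and uniform convergence are not needed, and
neither are the compactness and exponential moment assumptions that supported
them. Like the original, our consistency result is restricted to a fixed finite
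set of atoms. It does not cover the choice of the observed data as the atom set,
which \citet{nguyen2026} make in their examples.

\begin{thebibliography}{99}

\bibitem[Berk(1966)]{berk1966}
Berk, R. H. (1966). Limiting behavior of posterior distributions when the model
is incorrect. \emph{Annals of Mathematical Statistics} 37, 51--58.

\bibitem[Bissiri et~al.(2016)]{bissiri2016}
Bissiri, P. G., Holmes, C. C. and Walker, S. G. (2016). A general framework for
updating belief distributions. \emph{Journal of the Royal Statistical Society,
Series B} 78, 1103--1130.

\bibitem[Blum and Kalai(1999)]{blum1999}
Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction
costs. \emph{Machine Learning} 35, 193--205.

\bibitem[Bobkov and Ledoux(2019)]{bobkov2019}
Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order
statistics, and Kantorovich transport distances. \emph{Memoirs of the American
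Mathematical Society} 261(1259).

\bibitem[Cover(1991)]{cover1991}
Cover, T. M. (1991). Universal portfolios. \emph{Mathematical Finance} 1, 1--29.

\bibitem[Cover and Ordentlich(1996)]{cover1996}
Cover, T. M. and Ordentlich, E. (1996). Universal portfolios with side
information. \emph{IEEE Transactions on Information Theory} 42, 348--363.

\bibitem[Feinberg(2004)]{feinberg2004}
Feinberg, J. (2004). Fredholm's minors of arbitrary order: their representations
as a determinant of resolvents and in terms of free fermions and an explicit
formula for their functional derivative. arXiv:math-ph/0402029.

\bibitem[Fredholm(1903)]{fredholm1903}
Fredholm, I. (1903). Sur une classe d'\'equations fonctionnelles.
\emph{Acta Mathematica} 27, 365--390.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. \emph{Journal of the American Statistical Association} 58, 13--30.

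\bibitem[Kleijn and van~der Vaart(2006)]{kleijn2006}
Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in
infinite-dimensional Bayesian statistics. \emph{Annals of Statistics} 34,
837--877.

\bibitem[Kolouri et~al.(2016)]{kolouri2016}
Kolouri, S., Zou, Y. and Rohde, G. K. (2016). Sliced Wasserstein kernels for
probability distributions. \emph{IEEE Conference on Computer Vision and Pattern
Recognition}, 5258--5267.

\bibitem[Macchi(1975)]{macchi1975}
Macchi, O. (1975). The coincidence approach to stochastic point processes.
\emph{Advances in Applied Probability} 7, 83--122.

\bibitem[Miller(2021)]{miller2021}
Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of
generalized posteriors. \emph{Journal of Machine Learning Research} 22.
arXiv:1907.09611.

\bibitem[Nguyen et~al.(2026)]{nguyen2026}
Nguyen, K., Ni, Y., Juarez-Colunga, E. and M\"uller, P. (2026). Distributional
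determinantal point process for repulsive clustering of distributions.
arXiv:2607.21847.

\bibitem[Patilea(2001)]{patilea2001}
Patilea, V. (2001). Convex models, MLE and misspecification. \emph{Annals of
Statistics} 29, 94--123.

\bibitem[Pfanzagl(1988)]{pfanzagl1988}
Pfanzagl, J. (1988). Consistency of maximum likelihood estimators for certain
nonparametric families, in particular: mixtures. \emph{Journal of Statistical
Planning and Inference} 19, 137--158.

\bibitem[Ramamoorthi et~al.(2015)]{ramamoorthi2015}
Ramamoorthi, R. V., Sriram, K. and Martin, R. (2015). On posterior concentration
in misspecified models. \emph{Bayesian Analysis} 10, 759--789.

\bibitem[Shirai and Takahashi(2003)]{shirai2003}
Shirai, T. and Takahashi, Y. (2003). Random point fields associated with certain
Fredholm determinants I: fermion, Poisson and boson point processes.
\emph{Journal of Functional Analysis} 205, 414--463.

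\bibitem[van~de Geer(1993)]{vandegeer1993}
van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum
likelihood estimators. \emph{Annals of Statistics} 21, 14--44.

\bibitem[Wald(1949)]{wald1949}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate.
\emph{Annals of Mathematical Statistics} 20, 595--601.

\bibitem[Walker and Hjort(2001)]{walker2001}
Walker, S. and Hjort, N. L. (2001). On Bayesian consistency. \emph{Journal of
the Royal Statistical Society, Series B} 63, 811--821.

\bibitem[Wong(2015)]{wong2015}
Wong, T.-K. L. (2015). Universal portfolios in stochastic portfolio theory.
arXiv:1510.02808.

\end{thebibliography}

\clearpage
\appendix
\begin{center}
{\Large Supplementary Materials}
\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:well}}
\label{pf:well}

\textbf{Positive definiteness.}
Let $\nu_1,\dots,\nu_k$ be distinct. Embed the span of the $\Psi[\nu_j]$
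isometrically in $\RR^k$, and let $f_1,\dots,f_k$ be their distinct images. If
$\xi\sim\mathcal N(0,2\gamma I_k)$, then
$L(\nu_i,\nu_j)=\EE\,e^{\mathrm i\langle\xi,f_i-f_j\rangle}$. Hence, for
$c\in\RR^k$,
\[
\sum_{i,j}c_ic_jL(\nu_i,\nu_j)
=\EE\,\Bigl|\sum_jc_j\,e^{\mathrm i\langle\xi,f_j\rangle}\Bigr|^2\ge0 .
\]
If equality holds, the continuous function
$\sum_jc_je^{\mathrm i\langle\cdot,f_j\rangle}$ vanishes on $\RR^k$.
Differentiate it $0,\dots,k-1$ times at the origin, in a direction $v$ for which
the numbers $\langle v,f_j\rangle$ are distinct. This gives an invertible
Vandermonde system, so $c=0$. When repeated points are allowed, the display
still shows that the matrix is positive semidefinite.

\textbf{Normalization.}
Applying the arithmetic--geometric mean inequality to the eigenvalues of a
positive semidefinite $n\times n$ matrix $A$ gives
\begin{align}
\label{eq:amgm}
0\le\det A\le(\tr A/n)^n .
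\end{align}
Since $L(\nu,\nu)=1$, we get $0\le L[z;z]\le1$, and therefore
$1\le Z\le\sum_n1/n!=e$. The measures $j_n\dd P_0^{\otimes n}/n!$ thus add up to
a probability measure on finite tuples. Tuples with a repeated point have
density zero. This proves (i).

\textbf{Correlation functions.}
For $x,y\in\Theta^k$ define
\[
D(x;y)=\frac1Z\sum_{n\ge0}\frac1{n!}\int_{\Theta^n}L[x,z;\,y,z]\dd P_0^{\otimes n}(z).
\]
Then $D(x;x)=\rho_k(x)$, and $D=1$ when $k=0$. An $r\times r$ matrix $M$ with
entries in $[0,1]$ has $|\det M|\le r^{r/2}$, by \eqref{eq:amgm} applied to
$MM^\top$. The series is therefore dominated by
$\sum_n(k+n)^{(k+n)/2}/n!<\infty$. So $D$ is bounded for each $k$, and sums and
integrals may be interchanged below. Let $K$ be $D$ in the case $k=1$.
Transposing the determinants shows that $K$ is symmetric.

Write $x=(x_1,x')$ and expand along the first row:
\begin{align*}
L[x,z;\,y,z]
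&=\sum_{j=1}^k(-1)^{j+1}L(x_1,y_j)\,L[x',z;\,y_{-j},z]\\
&\quad-\sum_{r=1}^nL(x_1,z_r)\,L[z_r,x',z_{-r};\,y,z_{-r}].
\end{align*}
In the second sum we moved row $z_r$ to the top of the minor. This multiplies
the cofactor sign $(-1)^{k+r+1}$ by $(-1)^{k+r-2}$. The $n$ terms of that sum
have the same integral over $z$. Integrating, dividing by $n!\,Z$ and summing
over $n$, we obtain
\begin{align}
\label{eq:rec}
(I+T_L)\,D(\cdot\,,x';y)=\sum_{j=1}^k(-1)^{j+1}L(\cdot\,,y_j)\,D(x';y_{-j}).
\end{align}
The case $k=1$ and its transpose read
\[
L(\nu,\nu')-K(\nu,\nu')
=\int L(\nu,u)K(u,\nu')\dd P_0(u)
=\int K(\nu,u)L(u,\nu')\dd P_0(u).
\]
These identities show that $I-T_K$ is the inverse of $I+T_L$, both on bounded
measurable functions and on $\mathbb{L}_2(\Theta,P_0)$. Hence
$T_K=T_L(I+T_L)^{-1}$. They also show that
$(I-T_K)L(\cdot\,,\nu')=K(\cdot\,,\nu')$. Applying $I-T_K$ to \eqref{eq:rec} now
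gives
\[
D(x;y)=\sum_{j=1}^k(-1)^{j+1}K(x_1,y_j)\,D(x';y_{-j}).
\]
By induction on $k$, $D(x;y)=\det(K(x_i,y_j))_{i,j=1}^k$. Taking $y=x$ proves
(ii). \qed

\subsection{Proof of Theorem~\ref{thm:conc}}
\label{pf:conc}

Put $Y_i(v,s)=F_{\hat\nu_i,v}(s)-F_{\nu_i,v}(s)$. Let $V_i$ be the average of
$Y_i(v,s)^2$ over uniform $(v,s)\in\Sbb^{d-1}\times[-R,R]$, and let
$V=Q^{-1}\sum_iV_i$.

\textbf{Reduction to one average.}
The area between two quantile functions equals the area between the
corresponding distribution functions. All projected measures are supported in
$[-R,R]$, so the Cauchy--Schwarz inequality gives
$\|\Psi[\hat\nu_i]-\Psi[\nu_i]\|_{\mathbb{L}_1}\le2R\sqrt{V_i}$. Differences of
the quantile functions lie in $[-2R,2R]$, where $x\mapsto x^2$ is
$4R$-Lipschitz. Also, $x\mapsto e^{-\gamma x}$ is $\gamma$-Lipschitz on
$[0,\infty)$. By \eqref{eq:kernel},
\[
|\hat\bL_{ij}-\bL_{ij}|\le8\gamma R^2\bigl(\sqrt{V_i}+\sqrt{V_j}\bigr),
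\]
and consequently
\begin{align}
\label{eq:frob}
\|\hat\bL-\bL\|_2^2\le\|\hat\bL-\bL\|_F^2
\le128\gamma^2R^4\sum_{i,j}(V_i+V_j)=(16\gamma R^2Q)^2\,V .
\end{align}

\textbf{Bounding the average.}
For fixed $(i,v,s)$, the variable $Y=Y_i(v,s)$ is a centered mean of $m$ i.i.d.\
Bernoulli variables. The inequality of \citet{hoeffding1963} states that
$\mathbb P(|Y|>y)\le2e^{-2my^2}$ for $y>0$. Thus
\[
\EE\,e^{mY^2}=1+\int_0^\infty e^u\,\mathbb P(mY^2>u)\dd u
\le1+\int_0^\infty2e^{-u}\dd u=3 .
\]
Jensen's inequality for the average over $(i,v,s)$ gives $\EE\,e^{mV}\le3$. By
Markov's inequality, $mV\le\log(3/\delta)$ with probability at least $1-\delta$.
On this event \eqref{eq:frob} yields $\|\hat\bL-\bL\|_2\le b_m$.

\textbf{The correlation kernel.}
By Section~\ref{pf:well}, $\bL$ is positive definite and $\hat\bL$ is positive
semidefinite. Hence $\|(I+\bL)^{-1}\|_2=\kappa<1$ and
$\|(I+\hat\bL)^{-1}\|_2\le1$. The second bound follows from
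\[
\hat\bK-\bK=(I+\bL)^{-1}-(I+\hat\bL)^{-1}
=(I+\hat\bL)^{-1}(\hat\bL-\bL)(I+\bL)^{-1}. \tag*{\qedsymbol}
\]

\subsection{Proof of Corollary~\ref{cor:det}}
\label{pf:det}

Let $(A_0,A_1)$ be $(\bL_S,\hat\bL_S)$ or $(\bK_S,\hat\bK_S)$. For $t\in[0,1]$,
the matrix $A_t=(1-t)A_0+tA_1$ is positive semidefinite with diagonal entries at
most one. Its adjugate is also positive semidefinite. The diagonal entries of
the adjugate are principal minors of $A_t$, so they are at most one by
\eqref{eq:amgm}. Therefore
\[
\Bigl|\frac{\mathrm d}{\mathrm dt}\det A_t\Bigr|
=\bigl|\tr\{(\adj A_t)(A_1-A_0)\}\bigr|
\le\tr(\adj A_t)\,\|A_1-A_0\|_2
\le k\,\|A_1-A_0\|_2 .
\]
Integrate over $t$. Passing to a principal submatrix does not increase the
spectral norm, so Theorem~\ref{thm:conc} gives both bounds. \qed

\subsection{Proof of Theorem~\ref{thm:cons}}
\label{pf:cons}

Since $0\le-\log\ell(F\mid\pi)\le w\sum_q\SW_2^2(F,\nu_q)$, dominated
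convergence shows that $\Risk$ is finite and continuous on $\Delta$. So $\MM^*$
is nonempty and compact. Let $A=\{\pi:\tilde d(\pi,\MM^*)>\varepsilon\}$. We may
assume that $A$ is nonempty, and in particular that $Q\ge2$. By compactness,
\[
\eta:=\min\bigl\{\Risk(\sigma):\sigma\in\Delta,\
\tilde d(\sigma,\MM^*)\ge\varepsilon/2\bigr\}-\min_\Delta\Risk>0 .
\]

\textbf{A deterministic bound on the denominator.}
By Theorem~\ref{thm:well}(i), the event $\Phi=\Theta$ has positive probability.
Given this event, $\pi$ is $\mathrm{Dirichlet}(a,\dots,a)$. As
$\pi_q^{a-1}\ge\pi_q^a$, there is $c>0$ such that
$\mathrm d\Pi\ge c\prod_q\pi_q^a\dd\pi$, where $\mathrm d\pi$ is Lebesgue
measure on $\Delta$.

Fix $\sigma\in\Delta$ and put $t=1/(N+1)$. Restrict the integral defining $Z_N$
to the points $\pi=(1-t)\sigma+tu$ with $u\in\Delta$. At these points
$\pi_q\ge tu_q$ and
$\ell_N(\pi)\ge(1-t)^N\ell_N(\sigma)\ge\ell_N(\sigma)/e$. Since
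$\mathrm d\pi=t^{Q-1}\dd u$,
\[
Z_N\ge\frac{c}{e}\,\ell_N(\sigma)\,t^{aQ+Q-1}\int_\Delta\prod_qu_q^a\dd u .
\]
Hence, with $B_N=C(N+1)^{(a+1)Q}$ and $C$ depending only on $\Theta$, $\gamma$
and $a$,
\begin{align}
\label{eq:cover}
Z_N\ge\ell_N(\sigma)/B_N
\qquad\text{for every }\sigma\in\Delta\text{ and every data set.}
\end{align}

\textbf{Comparison with a midpoint.}
Fix $\pi\in A$. Let $\pi^*$ be a nearest point of $\MM^*$, and put
$\sigma=(\pi+\pi^*)/2$. By the triangle inequality,
$\tilde d(\sigma,\MM^*)\ge\tilde d(\pi,\MM^*)/2>\varepsilon/2$. The likelihood
$\ell(F\mid\cdot)$ is linear and $x\ge1+\log x$, so
\[
0<\frac{\ell(F\mid\pi)}{\ell(F\mid\sigma)}
=2-\frac{\ell(F\mid\pi^*)}{\ell(F\mid\sigma)}
\le1-\log\frac{\ell(F\mid\pi^*)}{\ell(F\mid\sigma)} .
\]
Under $G_0$, the right-hand side has mean
$1-\{\Risk(\sigma)-\Risk(\pi^*)\}\le1-\eta\le e^{-\eta}$. By \eqref{eq:cover}
and the independence of the $F_i$,
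\begin{align}
\label{eq:density}
\EE\,\frac{\ell_N(\pi)}{Z_N}
\le B_N\,\EE\prod_{i=1}^N\frac{\ell(F_i\mid\pi)}{\ell(F_i\mid\sigma)}
\le B_N\,e^{-N\eta}.
\end{align}

\textbf{Integration.}
The two ends of \eqref{eq:density} do not involve the choice of $\pi^*$.
Integrating them over $\pi\in A$ against $\Pi$ gives, by Tonelli's theorem,
$\EE\,\Pi_N(A)\le B_Ne^{-N\eta}$. This is \eqref{eq:finite}. The bound is
summable in $N$, so $\sum_N\Pi_N(A)$ is finite almost surely. Therefore
$\Pi_N(A)\to0$ almost surely. \qed

\end{document}
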